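# Measuring the Risk of a Majority Vote on Its Own Training Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

CqBoost [Roy et al., 2016] learns a sparse majority vote by minimizing the $\mathcal C$-bound with column generation. Its PAC-Bayesian guarantee is an upper bound, which may lie far above the true risk. We show that the risk of a vote learned by convex optimization can be measured from both sides on the training sample, for every distribution and every set of voters.

We first prove an exact law: the signs of the dual weights do not overfit. We then give random weights to the examples in the first moment of the margin. A corrected training loss, computed from one fit, estimates the true ramp loss of the returned vote within $O(\sqrt{\ln m/m})$ on $m$ examples, however much the vote overfits. The estimate widens to an observable interval if some examples are fitted exactly, which a Kullback-Leibler penalty rules out. For sparse votes, only a vanishing fraction of the weights must move appreciably. Without randomization, no estimator has such a guarantee.

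## 1 INTRODUCTION

Boosting and many other ensemble methods choose the weights of a majority vote by solving a convex program. A central aim of the PAC-Bayesian study of these methods is to learn from all the data and still know how good the result is. The $\mathcal C$-bound [Lacasse et al., 2006, Germain et al., 2015] serves this aim by controlling the risk through two moments of the margin. Roy et al. [2016] minimize it by column generation, with a guarantee for finite sets of voters and for two Gaussian families. They also ask whether the general column generation programs of Shen et al. [2013] can be supported by a risk bound.

Later work has sharpened these guarantees [Masegosa et al., 2020, Wu et al., 2021, Viallard et al., 2021]. They remain one-sided: a large bound does not show that a vote is bad, and the smaller of two bounds need not belong to the better vote. A test set has neither defect, but it uses data that the learner cannot see.

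In this work, we obtain guarantees of the test-set kind from the training sample. They need no prior, no capacity or stability condition, and no assumption on the distribution. There are three results.

1. **An exact law (Theorem 1).** Split any data set at random into training and test parts. In the absence of ties, the signs of the training residuals, together with the reversed signs of the test residuals, are exactly independent fair coins. The learner is not modified.
2. **A two-sided certificate (Theorem 2).** With random example weights, an explicit statistic estimates the true ramp loss of the returned vote at the parametric rate, with exponential confidence. This is our main result. It covers all smooth, strongly convex losses and all convex penalties, so it also answers the question of Roy et al. for the randomized form of these programs.
3. **Randomization is necessary (Theorem 4).** Without it, every estimator can be wrong by a constant.

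Section 2 describes the programs and their duals. Sections 3 and 4 give the exact law and the certificate. Section 5 applies the certificate to CqBoost and proves the impossibility result. Section 6 discusses earlier work, and Section 7 concludes. The longest proof is in Appendix A.

## 2 CQBOOST AND ITS DUAL WEIGHTS

Let $S=(z_1,\dots,z_m)$, with $m\ge2$, be drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,+1\}$. Let $\mathcal H$ be any set of voters $h:\mathcal X\to[-1,1]$, and let $\mathcal Q$ be a convex set of distributions on $\mathcal H$. The margin of $Q\in\mathcal Q$ on $z=(x,y)$ is $M_Q(z)=y\,\mathbf E_{h\sim Q}h(x)$. The risk of the majority vote is $R_D(B_Q)=\Pr_{z\sim D}(M_Q(z)\le0)$.

If the margin has moments $\mu_1>0$ and $\mu_2$, the $\mathcal C$-bound states that $R_D(B_Q)\le1-\mu_1^2/\mu_2$. CqBoost minimizes the empirical $\mu_2$ under a constraint on the empirical $\mu_1$. We study a family of programs that contains its Lagrangian form.

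**Definition 1.** *Let $\Omega:\mathcal Q\to[0,\infty)$ be convex. Let $A$ be a $C^2$ function on $\mathbb R$ with $A'(0)=0$ and with $A''$ bounded between two positive constants, and write $g=A'$. Given example weights $W_1,\dots,W_m$, the learner returns a solution $\hat Q$ of*

$$\min_{Q\in\mathcal Q}\ \sum_{i=1}^m\Big[A\big(M_Q(z_i)\big)-W_i\,M_Q(z_i)\Big]+\Omega(Q).\tag{1}$$

*The* score *of an example is $G(z)=g(M_{\hat Q}(z))$, which has the sign of its margin. We write $G_i=G(z_i)$. The* dual weights *are $\alpha_i=W_i-G_i$. A* tie *is an index $i$ with $\alpha_i=0$.*

The objects $\mathcal H,\mathcal Q,\Omega,A$ are fixed before the sample is seen. We assume that (1) always has a solution and that $\hat Q$ is selected measurably. The selection rule is otherwise arbitrary.

CqBoost corresponds to $A(u)=u^2/(2\tau)$, $\Omega=0$ and $W_i=1$, where $\tau>0$ is the Lagrange parameter. More generally, take any $C^2$ loss $\ell$ with $\ell''>0$ on $[-1,1]$, scaled so that $\ell'(0)=-1$. It is obtained from $W_i=1$ and $A(u)=\ell(u)+u$, extended quadratically outside $[-1,1]$. This includes the exponential and logistic losses at any scale. Random weights of mean one leave the expected objective unchanged.

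The proofs compare solutions on different subsets of a fixed list $z_1,\dots,z_N$. For $\alpha\in\mathbb R^N$, define the finite convex function

$$\Omega^*(\alpha)=\sup_{Q\in\mathcal Q}\Big\{\sum_{i=1}^N\alpha_iM_Q(z_i)-\Omega(Q)\Big\}.$$

For CqBoost this is the largest edge of a voter, the quantity computed at each step of column generation. Subdifferentials of convex functions are monotone:

$$u\in\partial\Omega^*(\alpha),\quad u'\in\partial\Omega^*(\alpha')\quad\Longrightarrow\quad\sum_{i=1}^N(\alpha_i-\alpha_i')(u_i-u_i')\ge0.\tag{2}$$

For $I\subseteq[N]$, let $\Omega_I^*$ be the restriction of $\Omega^*$ to vectors supported on $I$, viewed as a function on $\mathbb R^I$. We apply $g$ to vectors coordinatewise.

**Lemma 1.** *Let $I\subseteq[N]$.*

*(i) Suppose that $Q$ solves (1) on the examples of $I$ with weights $t\in\mathbb R^I$. Let $u\in\mathbb R^N$ be its margin vector. Put $\alpha_i=t_i-g(u_i)$ on $I$ and $\alpha_i=0$ elsewhere. Then $u\in\partial\Omega^*(\alpha)$.*

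*(ii) For each $t\in\mathbb R^I$, exactly one vector $u^I(t)\in\mathbb R^I$ satisfies $u^I(t)\in\partial\Omega_I^*\big(t-g(u^I(t))\big)$. In (i), $u_I=u^I(t)$.*

*(iii) The map $u^I$ is Lipschitz. Almost everywhere, the Jacobian of $g\circ u^I$ has the form $\Gamma^{1/2}\mathbf J\,\Gamma^{-1/2}$, where $\Gamma$ is positive diagonal and $\mathbf J$ is symmetric with $0\preceq\mathbf J\preceq\mathrm{Id}$.*

*Proof.* Compare $Q$ with $(1-\epsilon)Q+\epsilon Q'$ and let $\epsilon\to0$. This shows that $Q$ attains the supremum defining $\Omega^*(\alpha)$, which gives (i).

Let $\omega$ be the convex conjugate of $\Omega^*_I$. The inclusion in (ii) is the optimality condition for the strongly convex function $\sum_{i\in I}(A(u_i)-t_iu_i)+\omega(u)$, so it has a unique solution. Restricting the subgradient in (i) to $I$ gives a solution.

It follows that $u^I$ is the gradient of the conjugate of a strongly convex function. It is therefore Lipschitz, with a symmetric positive semidefinite Jacobian $\mathbf K$ almost everywhere. Put $\Gamma=\operatorname{diag}(g'(u^I_i))$. Monotonicity of $\partial\Omega_I^*$ gives $\mathbf K\succeq\mathbf K\Gamma\mathbf K$. Thus $\mathbf J=\Gamma^{1/2}\mathbf K\Gamma^{1/2}$ satisfies $\mathbf J\succeq\mathbf J^2$, which proves (iii). $\square$

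## 3 AN EXACT LAW FOR THE SIGNS OF THE DUAL WEIGHTS

Fix $N$ weighted examples $(z_i,W_i)$. Given a solution $Q_I$ of (1) on the subset $I$, define for every $i\in[N]$

$$s_i(I)=\operatorname{sign}\big(W_i-g(M_{Q_I}(z_i))\big)\in\{-1,0,+1\}.$$

For CqBoost, this records whether the margin of $z_i$ is below or above $\tau$.

**Lemma 2.** *Let $I\ne I'$. The following cannot both hold:*

- *every $i\in I\setminus I'$ has $s_i(I)\ne0$ and $s_i(I')\ne s_i(I)$;*
- *every $i\in I'\setminus I$ has $s_i(I')\ne0$ and $s_i(I)\ne s_i(I')$.*

*Proof.* Suppose both hold, and apply (2) to the pairs $(\alpha,u)$ and $(\alpha',u')$ given by Lemma 1(i). An index outside $I\cup I'$ contributes zero. An index in $I\cap I'$ contributes $-(g(u_i)-g(u_i'))(u_i-u_i')\le0$.

An index $i\in I\setminus I'$ contributes $\alpha_i(u_i-u_i')$. If $s_i(I)=+1$, then $g(u_i)<W_i\le g(u'_i)$, so this term is negative. The cases $s_i(I)=-1$ and $i\in I'\setminus I$ are symmetric. The sum is therefore negative, contradicting (2). $\square$

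Let $\mathrm{kl}(\cdot\|\cdot)$ denote the Kullback-Leibler divergence between Bernoulli laws.

**Theorem 1.** *(a) Fix $N$ weighted examples and a solution $Q_I$ for every $I\subseteq[N]$. Suppose that no $s_i(I)$ is zero. Draw $I$ uniformly among the subsets of $[N]$, and put $\sigma_i=+1$ on $I$ and $\sigma_i=-1$ elsewhere. Then $(\sigma_is_i(I))_{i\le N}$ is uniform on $\{-1,+1\}^N$.*

*(b) Let the pairs $(z_i,W_i)_{i\le m}$ be i.i.d. from any law, and let $(z,W)$ be a fresh pair. Put*

$$\pi_S=\tfrac1m\,\#\{i:G_i\le W_i\},\qquad\pi_D=\Pr_{(z,W)}\big(G(z)\le W\big).$$

*With probability at least $1-\delta$, either $\pi_D\le\pi_S$ or*

$$\mathrm{kl}(\pi_S\|\pi_D)\le\frac1m\ln\frac{7m^{3/2}}{\delta}.$$

*The same holds when both frequencies are defined with $\ge$ in place of $\le$.*

*Proof.* (a) If $I\neq I'$ gave the same vector, their signs would be opposite throughout the symmetric difference, contradicting Lemma 2. The map from subsets to $\{-1,+1\}^N$ is thus injective, hence bijective.

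(b) Fix $w\in[0,1)$ and $N\ge m$. Draw $N$ weighted examples, and an independent set $T\subseteq[N]$ that contains each index independently with probability $w$. Call an $m$-subset $I$ *compatible* if

- every $i\in I$ with $s_i(I)\ge0$ belongs to $T$, and
- every $j\notin I$ has $s_j(I)\ge0$ and $j\notin T$.

Suppose that $I$ and $I'$ are compatible and $i\in I\setminus I'$. Then $s_i(I')\ge0$ and $i\notin T$, which forces $s_i(I)=-1$. By symmetry and Lemma 2, at most one subset is compatible. Taking expectations gives

$$\binom Nm\,\mathbf E\Big[w^{m\pi_S}\big((1-w)\pi_D\big)^{N-m}\Big]\le1.\tag{3}$$

Fix an integer $0\le j<m$ and a real $r\in(j/m,1)$. Choose

$$w=\frac{j(1-r)}{(m-j)r},\qquad\nu=1-(1-w)r,\qquad N=\lfloor m/\nu\rfloor.$$

The binomial law with parameters $(N,\nu)$ has a mode at $m$ and variance at most $m$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $5\sqrt m$ integers. Hence $\binom Nm\nu^m(1-\nu)^{N-m}\ge1/(7\sqrt m)$. With the convention $0^0=1$, inequality (3) yields

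$$\Pr\big(m\pi_S=j,\ \pi_D\ge r\big)\le7\sqrt m\;\nu^mw^{-j}=7\sqrt m\;e^{-m\,\mathrm{kl}(j/m\|r)}.$$

Choose $r$ to make the right side equal to $\delta/m$, and sum over $j$. Exchanging the roles of the two signs proves the last statement. $\square$

When the training sample has no tie, the two halves of (b) combine into $m\,\mathrm{kl}(\pi_S\|\pi_D)\le\ln(14m^{3/2}/\delta)$. This has the form of a PAC-Bayesian bound with no divergence term, although the vote is deterministic and $\mathcal H$ is arbitrary. The theorem also applies to penalized least-squares regression, with the response in the role of $W$.

For CqBoost with $W_i=1$, Theorem 1 measures the distribution function of the margin at $\tau$. The risk is its value at $0$. Random weights let us reach other points of the margin distribution.

## 4 TWO-SIDED GENERALIZATION GUARANTEES

In this section the weights are i.i.d. and independent of $S$. They have distribution function $F$ and a bounded density $p$, which is positive on an open interval $\mathcal T$ and zero elsewhere. Probabilities are over the sample and the weights.

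**Definition 2.** *The* leverage *of example $i$ is $J_i=\partial G_i/\partial W_i$, and $d=\sum_{i}J_i$.*

By Lemma 1, the leverages exist almost surely and lie in $[0,1]$. In particular, $d\le m$.

**Definition 3.** *Let $\psi:\mathbb R\to[0,1]$ be monotone, continuous, and $C^1$ except at finitely many points, where we set $\psi'=0$. For $\Lambda>0$, we call $\psi$* $\Lambda$-admissible *if*

$$|\psi'(x)|\,(1-F(t))\le\Lambda p(t)\ \text{ for all }t\ge x,\qquad|\psi'(x)|\,F(t)\le\Lambda p(t)\ \text{ for all }t\le x.$$

This condition involves only objects chosen by the learner. For instance, with weights uniform on $(0,2)$, the ramp that falls from $1$ to $0$ on $[0,1]$ is $2$-admissible.

For nonincreasing $\psi$, we want to measure $R_\psi=\mathbf E_{z\sim D}\,\psi(G(z))$, the true loss of the returned vote. Define

$$\hat R^{+}_\psi=\frac1m\sum_{i=1}^m\left[\psi(G_i)+J_i\,|\psi'(G_i)|\,\frac{\mathbb 1(\alpha_i\ge0)-F(W_i)}{p(W_i)}\right].\tag{4}$$

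Define $\hat R_\psi^-$ in the same way, with $\mathbb 1(\alpha_i>0)$. The two statistics coincide when there is no tie.

**Theorem 2.** *Take any distribution $D$, any set of voters, any program (1), any nonincreasing $\Lambda$-admissible $\psi$, and any $\delta\in(0,1]$. With probability at least $1-\delta$,*

$$\hat R^-_\psi-\varepsilon\ \le\ R_\psi\ \le\ \hat R^+_\psi+\varepsilon,$$

*where*

$$\varepsilon=\sqrt{\frac{L}{2m}}+\frac{1+2\Lambda\big(\sqrt{dL}+L\big)}{m},\qquad L=\ln\frac{2m^2}{\delta}.$$

The first term of $\varepsilon$ is Hoeffding's radius for an independent test set of $m$ examples, at confidence parameter $\delta/m^2$. Since $d\le m$, the second term is at most of the same order when $\Lambda$ is fixed and $L\le m$. This remains true when the training loss and the true loss differ by a constant. The correction in (4) then recovers the difference.

The theorem follows from an exponential inequality. Let $\varphi$ be $\Lambda$-admissible, let $0<\lambda\le1/(2\Lambda)$, and put $w=e^{-\lambda\varphi}$. For $t\in\mathcal T$ and $x\ne t$, define

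$$c(x,t)=-\lambda\varphi'(x)\,\frac{\mathbb 1(t>x)-F(t)}{p(t)}.$$

For $x=t$, let $c(x,t)$ be the larger of the two values obtained by setting the indicator to $0$ or $1$. Admissibility gives $|c|\le1/2$.

**Theorem 3.** *For any distribution $D$ and any program (1),*

$$\mathbf E\left[\frac{\prod_{i=1}^m w(G_i)\,\big(1-c(G_i,W_i)\big)^{J_i}}{\big(\mathbf E_{z\sim D}\,w(G(z))\big)^{m-1}}\right]\le m.$$

*Proof.* The full proof is in Appendix A. It extends the argument for (3) by retaining each example with a probability $w(G)$ that varies with its score. Monotonicity again allows only one self-consistent sample. The leverages enter through a change of variables on the weights. $\square$

*Proof of Theorem 2.* Apply Theorem 3 with $\varphi=\psi$, and write $c_i=c(G_i,W_i)$. By Markov's inequality, with probability at least $1-\delta/(2m)$,

$$-(m-1)\ln\mathbf E_{z\sim D}\,e^{-\lambda\psi(G(z))}\le\lambda\sum_i\psi(G_i)-\sum_iJ_i\ln(1-c_i)+L.$$

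By Hoeffding's lemma, the left side is at least $(m-1)(\lambda R_\psi-\lambda^2/8)$. On the right, $-\ln(1-c_i)\le c_i+c_i^2$ and $|c_i|\le\lambda\Lambda$. Also, $\lambda\sum_i\psi(G_i)+\sum_iJ_ic_i=\lambda m\hat R_\psi^+$. Therefore

$$m\big(R_\psi-\hat R^+_\psi\big)\le1+\lambda\Big(\frac m8+\Lambda^2d\Big)+\frac L\lambda.$$

Take a union bound over $\lambda^{-1}=\Lambda j+\sqrt{m/(8L)}$ for $j=2,\dots,m+1$. Then choose $j=\max(2,\lceil\sqrt{d/L}\,\rceil)$, for which

$$\frac{\lambda m}8\le\sqrt{\frac{mL}8},\qquad\lambda\Lambda^2d\le\Lambda\sqrt{dL},\qquad\frac L\lambda\le\Lambda\sqrt{dL}+2\Lambda L+\sqrt{\frac{mL}8}.$$

This proves the upper bound with probability at least $1-\delta/2$.

For the lower bound, repeat the argument with $\varphi=1-\psi$. Now $\lambda\sum_i\varphi(G_i)+\sum_iJ_ic_i=\lambda m(1-\hat R^-_\psi)$, because at a tie the larger value of $c$ comes from the indicator $0$. $\square$

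## 5 A CG ALGORITHM THAT MEASURES ITS OWN RISK

We first record when $d$ is small and when ties are absent.

**Lemma 3.** *In the setting of Section 4, the following hold almost surely.*

*(i) If the voters take finitely many values and $\hat Q$ uses $k$ of them, then $d\le k-1$.*

*(ii) Let $\gamma>0$. There is no tie if $\Omega(Q)=\gamma\,\mathrm{KL}(Q\|P)$ on all posteriors of finite divergence from a prior $P$. The same holds if $\mathcal H$ is finite and $\Omega=\gamma\|\mathbf q\|^2$ on the simplex of voter weights $\mathbf q$.*

*Proof.* (i) Given $S$, there are finitely many columns $(y_ih(x_i))_{i\le m}$. Consider the set of weight vectors for which the margin vector lies in the affine hull of $k$ given columns. Almost everywhere on this set, the range of $\mathbf K$ is parallel to that hull. Hence $d=\operatorname{tr}\mathbf J\le\operatorname{rank}\mathbf K\le k-1$.

(ii) In both cases $\Omega^*$ has a Lipschitz gradient. By Lemma 1(i), $W=\alpha+g(\nabla\Omega^*(\alpha))$. The weight vectors with $\alpha_i=0$ therefore lie in a Lipschitz image of a hyperplane, which is a null set. $\square$

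For CqBoost with finitely many columns, the score vector is the Euclidean projection of $W$ on a polytope. Almost everywhere, its Jacobian is the orthogonal projector on the directions of the smallest face containing the solution [see Meyer and Woodroofe, 2000]. The selected columns, divided by $\tau$, lie in that face, and by the proof of (i) their differences span its directions. The leverages are thus the diagonal entries of an ordinary hat matrix.

**Algorithm 1** (self-measuring CqBoost for binary voters, with parameters $\tau>0$ and $\rho,\eta,\theta\in(0,1]$)

1. Draw each $W_i$ uniformly from $(-1,3)$ with probability $\rho$, and uniformly from $(1-\eta,1+\eta)$ otherwise. Start from any column.
2. Solve (1) on the current columns, and set $\alpha_i=W_i-M_Q(z_i)/\tau$.
3. If some voter has edge $\sum_i\alpha_iy_ih(x_i)>\sum_i\alpha_iM_Q(z_i)$, add its column and return to step 2.
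4. Let $(J_i)$ be the diagonal of the orthogonal projector on the span of the differences of the columns with positive weight.
5. Return the vote and the interval of Corollary 1.

Let $\psi_0$ and $\psi_1$ be the ramps that fall linearly from $1$ to $0$ on $[-\theta,0]$ and on $[0,\theta]$, respectively.

**Corollary 1.** *Use the weights of Algorithm 1 in any program (1), and define $\varepsilon$ with $\Lambda=4/(\rho\theta)$. With probability at least $1-2\delta$,*

$$\hat R^-_{\psi_0}-\varepsilon\ \le\ R_D(B_{\hat Q})\ \le\ \hat R^+_{\psi_1}+\varepsilon,$$

*and, if there is no tie, this interval has length at most $4\varepsilon+\Pr_{z\sim D}(|G(z)|<\theta)$.*

*Proof.* Since $p\ge\rho/4$ on $(-1,3)$, both ramps are $\Lambda$-admissible. Apply Theorem 2 to each. Then use $\psi_0(x)\le\mathbb 1(x\le0)\le\psi_1(x)$ and $\psi_1(x)-\psi_0(x)\le\mathbb 1(|x|<\theta)$. $\square$

**The perturbation can be small.** The bound does not depend on $\eta$, so only about $\rho m$ weights need to differ appreciably from $1$. Fix $\theta$ and $\delta$, and suppose that the vote uses $k$ voters with $k+\ln m=o(\rho^2m)$. Then

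$$\varepsilon=(1+o(1))\sqrt{\frac L{2m}}.$$

When $k=o(m)$, this is compatible with $\rho\to0$. Holding out the same $\rho m$ examples would give a radius of order $(\rho m)^{-1/2}$. The fit also changes little. Projections are nonexpansive, so the expected mean squared change in the training scores of CqBoost is at most $\operatorname{Var}W_1\le(4\rho+\eta^2)/3$.

**Minimizing the certificate selects a nearly best vote.** Run $n$ programs fixed in advance, replace $\delta$ by $\delta/n$, and keep the vote with the smallest $\hat R^+_\psi+\varepsilon$. In the absence of ties, its true loss exceeds that of any other candidate by at most twice that candidate's $\varepsilon$. An upper bound alone cannot give this conclusion.

We now show that the random weights cannot be removed.

**Theorem 4.** *For every $m\ge 2$ there are a finite set $\mathcal H$ and constants $\tau,\gamma>0$ with the following property. Let $\hat Q$ be the unique solution of (1) with $A(u)=u^2/(2\tau)$, $\Omega=\gamma\|\mathbf q\|^2$ and $W_i=1$. For every estimator $\tilde R(S)$ there is a distribution $D$ such that*

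$$\Pr\Big(\big|\tilde R(S)-R_D(B_{\hat Q})\big|>\tfrac15\Big)\ge\tfrac25.$$

*The same holds with $R_{\psi_1}$ in place of $R_D(B_{\hat Q})$, for any $\theta\le1/2$.*

*Proof.* Let $K>0$ and $\tau=1/(2mK+11)$. Inputs are pairs $(v,t)$ with $v\in[-1,1]^m$ and $|t|\le mK+10$, and all labels are $+1$. The voters are

$$h_b(v,t)=\tau\big(1+\langle b,v\rangle-t\big),\qquad b\in\{-K,K\}^m.$$

The possible margin functions are thus the $h_b$ with $b\in[-K,K]^m$. For $\beta\in[-K,K]^m$ and $a\in\{0,1\}$, let $D_{\beta,a}$ draw $v$ uniformly and set $t=\langle\beta,v\rangle+a\xi$, with $\xi$ independent and uniform on $[-10,10]$. Let $V$ be the matrix with rows $v_1,\dots,v_m$, which is almost surely invertible.

*The two cases look alike.* Draw $\beta$ uniformly. Given $V$ and $\boldsymbol\xi$, the vector $V^{-1}\mathbf t$ is uniform on the cube translated by $aV^{-1}\boldsymbol\xi$. The two laws of $S$ are therefore within total variation $\mathbf E\min(1,\|V^{-1}\boldsymbol\xi\|_1/(2K))$. Fix $K$ so that this is at most $1/20$.

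*Their risks differ.* If $a=1$, every vote has margin $\tau(1+Z)$, where $Z$ is symmetric with density at most $1/20$. Both risks are then at least $9/20$.

If $a=0$, let $h_{\hat b}$ be the returned margin function. Comparison with a distribution that represents $h_\beta$ gives $\|V(\hat b-\beta)\|^2\le2\gamma/\tau$. Fix $\gamma$ so small that this forces $\|\hat b-\beta\|_1<1/2$ with probability at least $19/20$. On that event all scores exceed $1/2$, and both risks are zero.

*Conclusion.* Let $q=\Pr(\tilde R\le1/5)$ when $a=0$. Averaged over $\beta$, the probability of an error larger than $1/5$ is at least $1-q-1/20$ when $a=0$, and at least $q-1/20$ when $a=1$. These sum to $9/10$, so some $D_{\beta,a}$ has the stated property. $\square$

With random weights, this same program has no tie by Lemma 3(ii), and Theorem 2 measures the ramp loss of its solution.

## 6 RELATIONS WITH EARLIER WORK

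**Bounds for majority votes.** The bounds cited in the introduction, and recent self-bounding algorithms such as that of Bastian et al. [2026], control the risk from above through a comparison with a prior. They do not require an exact optimum. Theorem 2 concerns only the solution of (1). In exchange it needs no prior and gives a matching lower bound.

**Compression.** The closest results are those of Campi and Garatti [2023], refined by Garatti and Campi [2026]. Under a preference property and nondegeneracy conditions, they show that the relative size of a compression set estimates, from both sides, the probability that a new example changes it. This is informative for hinge-type losses, where many dual weights vanish. For the squared, exponential or logistic loss, all dual weights are typically nonzero and the natural compression set is the whole sample. Our results need no compression. Counting self-consistent subsets of a larger sample, as in (3), is an idea from that literature and from Gärtner and Welzl [2001].

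**Signs of dual weights.** Without ties, Lemma 2 is the condition of Szabó and Welzl [2001] for a unique sink orientation of the cube, and Theorem 1(a) is the bijectivity of its outmap. Such orientations are known to arise from strictly convex quadratic programs [Gärtner and Schurr, 2006]. Here the cube indexes training sets, which turns the bijection into a statement about generalization. The link between dual signs and leave-one-out residuals is used for quantile regression by Gibbs et al. [2025], whose guarantees are asymptotic.

**Risk estimation.** The correction in (4) is in the spirit of Stein [1981]. Stein's estimate and its refinements [Bellec and Zhang, 2021] concern a fixed design, as does the randomized refitting of Wainwright [2025]. Patil et al. [2024] discuss how different the error on new inputs can be. Single-fit estimates of that error have been analyzed under conditions on the design, such as Gaussianity [Rad and Maleki, 2020, Bellec, 2020]. The standard analysis of leave-one-out assumes stability [Bousquet and Elisseeff, 2002]. Theorem 2 makes neither assumption.

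Random linear terms, analyzed by a change of variables, also appear in objective perturbation for privacy [Chaudhuri et al., 2011]. Theorem 4 is in the spirit of the impossibility results of Gastpar et al. [2024].

## 7 CONCLUSION

The dual weights that guide column generation also carry information about new examples. Their signs obey an exact law. After a random reweighting of the first moment, the dual weights and leverages determine the true ramp loss of the vote at the rate of a test set, whatever the voters and the distribution.

The results have limits. The program must be solved exactly, over a set of voters fixed in advance. The certificate describes the randomized vote, and Theorem 4 shows that it cannot hold for the unperturbed one in general. Ties widen the interval, and the zero-one risk is located only up to the mass of margins near zero. Approximate solutions, vector-valued margins and an empirical evaluation are left for future work.

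## APPENDIX A: PROOF OF THEOREM 3

We use two facts from Evans and Gariepy [1992, Chapter 3].

- Two Lipschitz maps that agree on a measurable set have the same derivative almost everywhere on it.
- (Area formula.) If $O\subseteq\mathbb R^n$ is open, $\Phi:O\to\mathbb R^n$ is locally Lipschitz and $f\ge0$ is measurable, then $\int_Of\,|\det D\Phi|\,dt=\int\sum_{t\in\Phi^{-1}(y)}f(t)\,dy$.

Empty products equal $1$, maxima over empty sets equal $0$, and a nonempty subset of $\mathbb R^0$ has volume $1$.

### A.1 Two Lemmas

**Lemma 4.** *If $\mathbf J$ is symmetric, $0\preceq\mathbf J\preceq\mathrm{Id}$, and all $c_i<1$, then*

$$\det\big(\mathrm{Id}-\operatorname{diag}(c)\,\mathbf J\big)\ge\prod_i(1-c_i)^{\mathbf J_{ii}}.$$

*Proof.* Let $(v_l)$ be an orthonormal eigenbasis of $\mathbf J^{1/2}\operatorname{diag}(c)\mathbf J^{1/2}$, with eigenvalues $x_l$. The determinant equals $\prod_l(1-x_l)$. Put $q_{li}=(\mathbf J^{1/2}v_l)_i^2$. Then

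$$x_l=\sum_iq_{li}c_i,\qquad\sum_iq_{li}\le1,\qquad\sum_lq_{li}=\mathbf J_{ii}.$$

The function $\ln(1-x)$ is concave and vanishes at $0$, so $\ln(1-x_l)\ge\sum_iq_{li}\ln(1-c_i)$. Sum over $l$. $\square$

The next lemma handles ties and the arbitrary choice among solutions. Let $a\le b$ be nondecreasing Lipschitz functions on $\mathbb R$ such that $b-a$ is monotone. For $C\subseteq\mathbb R^n$, put

$$\mathrm{Box}(C)=\bigcup_{u\in C}\ \prod_{i=1}^n[a(u_i),b(u_i)].$$

**Lemma 5.** *If $C$ is compact and convex, then*

$$\operatorname{vol}\mathrm{Box}(C)\ge\sum_{E\subseteq[n]}\int_{\mathbb R^E}\ \prod_{i\in E}\min(a',b')(v_i)\ \max_{u\in C,\;u_E=v}\ \prod_{j\notin E}(b-a)(u_j)\,dv.$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Fix the first $n-1$ coordinates $U_1,\dots,U_{n-1}$ of a point. The vectors $u\in C$ with $a(u_i)\le U_i\le b(u_i)$ for all $i<n$ form a compact convex set. If it is nonempty, their last coordinates fill an interval $[v_0,v_1]$, and the corresponding section of $\mathrm{Box}(C)$ is $[a(v_0),b(v_1)]$. For every $v\in[v_0,v_1]$, the length of this section is

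$$(b-a)(v)+\int_{v_0}^va'+\int_v^{v_1}b'\ \ge\ (b-a)(v)+\int_{v_0}^{v_1}\min(a',b').$$

Let $C^s$ and $C_v$ be the projections on the first $n-1$ coordinates of $\{u\in C:(b-a)(u_n)\ge s\}$ and $\{u\in C:u_n=v\}$. Both are compact and convex, the first because $b-a$ is monotone. Maximizing over $v$ and integrating over $U_1,\dots,U_{n-1}$ gives

$$\operatorname{vol}\mathrm{Box}(C)\ge\int_0^\infty\operatorname{vol}\mathrm{Box}(C^s)\,ds+\int\min(a',b')(v)\operatorname{vol}\mathrm{Box}(C_v)\,dv.$$

Apply the induction hypothesis inside both integrals. The second gives the terms with $n\in E$. The first gives at least the terms with $n\notin E$, since each $u\in C$ is available in the maximum for all $s\le(b-a)(u_n)$. $\square$

### A.2 A Packing Inequality

Fix $z_1,\dots,z_N$. For $I\subseteq[N]$ and $t\in\mathcal T^I$, put $G_i=g(u_i^I(t))$, $\alpha_i=t_i-G_i$ and $J_i=\partial G_i/\partial t_i$ for $i\in I$. Set $\alpha_i=0$ off $I$. Define

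$$C_I(t)=\{u\in\partial\Omega^*(\alpha):u_I=u^I(t)\}.$$

These are compact convex subsets of $[-1,1]^N$, and the map $t\mapsto C_I(t)$ has a closed graph. This ensures the measurability of the sets and functions below. By Lemma 1, $C_I(t)$ contains the margin vector of every solution of (1) on $(I,t)$. Put

$$X_I(t)=\prod_{i\in I}p(t_i)\,w(G_i)\,\big(1-c(G_i,t_i)\big)^{J_i},\qquad Y_I(t)=\max_{u\in C_I(t)}\prod_{j\notin I}\big(1-w(g(u_j))\big).$$

**Lemma 6.** $\displaystyle\sum_{I\subseteq[N]}\int_{\mathcal T^I}X_I(t)\,Y_I(t)\,dt\le1.$

*Proof.* **Step 1: coding a score and a dual weight by one number.** Define

$$H_-(x,r)=w(x)F(x+r)\quad(r\le0),\qquad H_+(x,r)=1-w(x)\big(1-F(x+r)\big)\quad(r\ge0).$$

These functions are Lipschitz and take values in $[0,1]$. Their derivative in $r$ is $w(x)p(x+r)$. By admissibility, their derivative in $x$ is at least $\frac12w(x)p(x+r)$. So they are nondecreasing in each argument, and strictly increasing near any point with $x+r\in\mathcal T$. Moreover, $H_+(x,0)-H_-(x,0)=1-w(x)\ge0$.

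Say that $U\in[0,1]$ is a *code* of $(x,r)$ in the following three cases:

- $r<0$, $x+r\in\mathcal T$ and $U=H_-(x,r)$;
- $r>0$, $x+r\in\mathcal T$ and $U=H_+(x,r)$;
- $r=0$ and $H_-(x,0)\le U\le H_+(x,0)$.

We claim that if $(x,r)$ and $(x',r')$ share a code, then

$$(r-r')(x-x')<0,\quad\text{or}\quad r=r'=0,\quad\text{or}\quad(x,r)=(x',r').\tag{5}$$

Suppose the first two alternatives fail. We may assume $x\le x'$ and $r\le r'$, and then $r<0$ or $r'>0$. If $r<0$, every code of $(x',r')$ is at least $H_-(x',\min(r',0))$. This is strictly larger than $H_-(x,r)$ unless the pairs coincide. The case $r'>0$ is symmetric, which proves (5).

**Step 2: different samples have different codes.** Let $O_I$ be the open set of $t\in\mathcal T^I$ for which $\alpha_i\ne0$ for all $i\in I$. For $t\in O_I$, let $\Phi_I(t)\in[0,1]^I$ list the codes of the pairs $(G_i,\alpha_i)$. The map $\Phi_I$ is locally Lipschitz.

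Take $a(v)=H_-(g(v),0)$ and $b(v)=H_+(g(v),0)$, so that $b-a=1-w\circ g$ is monotone. Let $\mathrm{Box}_I(t)$ be the set $\mathrm{Box}$ of the projection of $C_I(t)$ on the coordinates outside $I$.

The subsets $\{\Phi_I(t)\}\times\mathrm{Box}_I(t)$ of $[0,1]^N$ are pairwise disjoint as $I$ and $t\in O_I$ vary. Indeed, suppose that those of $(I,t)$ and $(I',t')$ share a point $U$. Then there are $u\in C_I(t)$ and $u'\in C_{I'}(t')$ such that each $U_i$ is a code of both $(g(u_i),\alpha_i)$ and $(g(u_i'),\alpha_i')$. Since $g$ is increasing, (5) makes every term of (2) nonpositive, so every term is zero. Hence, for each $i$, either $\alpha_i=\alpha_i'=0$ or the two pairs coincide. It follows that $I=I'$ and $t=t'$.

Fubini's theorem and the area formula now give

$$\sum_I\int_{O_I}|\det D\Phi_I(t)|\ \operatorname{vol}\mathrm{Box}_I(t)\,dt\le1.\tag{6}$$

**Step 3: the Jacobian.** For either sign of $\alpha_i$, differentiation gives, almost everywhere,

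$$d\Phi_{I,i}=w(G_i)\,p(t_i)\,\big(dt_i-c(G_i,t_i)\,dG_i\big).$$

This also holds where $G_i$ equals a kink of $w$, since $dG_i$ and $d(w(G_i))$ both vanish almost everywhere on that set. Diagonal matrices commute, so Lemma 1(iii) and Lemma 4 give $\det D\Phi_I(t)\ge X_I(t)$. Thus (6) implies

$$\sum_I\int_{O_I}X_I(t)\operatorname{vol}\mathrm{Box}_I(t)\,dt\le1.\tag{7}$$

**Step 4: ties.** For disjoint $I,E\subseteq[N]$, let $T_{I,E}$ be the set of $(t,t_E)\in\mathcal T^{I\cup E}$ whose ties, in the problem on $I\cup E$, are exactly the indices of $E$. For each fixed union $I\cup E$, these sets partition $\mathcal T^{I\cup E}$.

On $T_{I,E}$ the dual vector is supported on $I$. The restriction of $u^{I\cup E}(t,t_E)$ to $I$ therefore satisfies the inclusion of Lemma 1(ii), and so equals $u^I(t)$. Consequently $t\in O_I$, $G_i=t_i$ for $i\in E$, and

$$C_{I\cup E}(t,t_E)=\{u\in C_I(t):g(u_E)=t_E\}.$$

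By the first fact quoted above, almost everywhere on $T_{I,E}$ the leverages on $I$ are those of the problem on $I$, and the leverages on $E$ equal $1$. Hence, almost everywhere on $T_{I,E}$,

$$X_{I\cup E}(t,t_E)=X_I(t)\prod_{i\in E}p(t_i)\,w(t_i)\,\big(1-c(t_i,t_i)\big).$$

Substitute $t_i=g(v_i)$ for $i\in E$. By the definition of $c$ at a tie,

$$p(t_i)\,w(t_i)\,\big(1-c(t_i,t_i)\big)\,dt_i=\min(a',b')(v_i)\,dv_i.$$

For fixed $t$, the integral of $X_{I\cup E}Y_{I\cup E}$ over the section of $T_{I,E}$ is therefore at most $X_I(t)$ times the term indexed by $E$ in Lemma 5. Summing over $E$ gives

$$\sum_{E\subseteq[N]\setminus I}\int_{T_{I,E}}X_{I\cup E}\,Y_{I\cup E}\ \le\ \int_{O_I}X_I(t)\operatorname{vol}\mathrm{Box}_I(t)\,dt.$$

Sum over $I$ and apply (7). $\square$

### A.3 End of the Proof

Let

$$Z=\prod_{i=1}^mw(G_i)\big(1-c(G_i,W_i)\big)^{J_i},\qquad V=1-\mathbf E_{z\sim D}\,w(G(z)).$$

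Fix an integer $s\ge0$, and draw $N=m+s$ examples i.i.d. from $D$. In Lemma 6, keep only the subsets of size $m$. Bound $Y_I(t)$ from below by evaluating its product at the margin vector of the solution selected on $(I,t)$. That solution does not depend on the $s$ examples outside $I$. Taking expectations gives

$$\binom{m+s}{s}\,\mathbf E[ZV^s]\le1.$$

Since $0\le V<1$, we may expand $(1-V)^{-(m-1)}=\sum_{s\ge0}\binom{m+s-2}{s}V^s$. Therefore

$$\mathbf E\frac{Z}{(1-V)^{m-1}}\le\sum_{s\ge0}\frac{m(m-1)}{(m+s)(m+s-1)}=m.\qquad\square$$
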